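# When Does the Lasso Catch the Best Subset?

Claude

*Autonomous unpublished manuscript*

## Abstract

Harchaoui and Lévy-Leduc locate change-points by an exact least-squares search among the first variables selected by the Lasso. We study this strategy for general regression designs, where the unrestricted search is NP-hard. For designs of full column rank with $p$ unit-norm columns, we prove a dichotomy. If the inverse Gram matrix is diagonally dominant, then for every response the Lasso at level $\lambda$ selects each variable of a unique best subset whose partial covariance with the response is at least $4\lambda$ in absolute value. The constant 4 is optimal over this class, and for any other such design no constant works. Under diagonal dominance, with Gaussian noise and a $K$-sparse signal, the Lasso at level $\lambda\ge5\sigma\sqrt{\log p}$ selects $O(K\log p\,\log(eV))$ variables on average, where $V$ is the largest variance inflation factor. This order is attained. Consequently, if the signal exceeds an explicit threshold, the exact best subset is found with high probability by examining $(C\log p\,\log(eV))^K$ subsets instead of $\binom pK$. No restricted eigenvalue condition is assumed.

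## 1 Introduction

Best subset selection looks for the $K$ columns of a design that fit a response best. It is intractable in general [14], so it is often run on a short list of candidates supplied by the Lasso. The Cachalot algorithm of Harchaoui and Lévy-Leduc [10] does this for change-points. It writes a step function as a sparse combination of the columns of a triangular matrix, keeps the first $K_{\max}$ variables on the Lasso path, and minimizes the residual sum of squares over these variables only.

Does the reduced search give the same answer as the full one, and how long must the list be? The usual justification is that both the Lasso and the best subset recover the true support. It does not apply to strongly correlated designs. As noted in [10], the irrepresentable condition fails for the triangular design, and the true support cannot be recovered exactly. The best subset is then a random set that depends on fine details of the noise.

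We compare the two estimators directly. What makes Cachalot work turns out to be unrelated to the ordering of time: it is the diagonal dominance of the inverse Gram matrix. For standardized designs of full column rank, this property is necessary and sufficient for the Lasso to select, for every response, the best-subset variables that are strong relative to $\lambda$. Under Gaussian noise it also keeps the list short, and we find the worst-case order of its length. The class contains hierarchical designs and deconvolution problems in any dimension, and best subset selection remains NP-hard on it.

Section 2 proves the screening theorem, its converse and the bounds on the number of candidates. Section 3 deduces conditions under which the reduced search is exact. Earlier work is discussed in Section 4, and Section 5 compares the method with its alternatives.

## 2 Theoretical approach

### 2.1 Framework

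Let $y\in\mathbb R^n$, and let $X$ have columns $x_1,\dots,x_p$, with $p\ge2$. For $A\subset\{1,\dots,p\}$, let $X_A$ be the corresponding submatrix and $P_A$ the orthogonal projection onto its column space. Put

$$J(A)=\|y-P_Ay\|^2,\qquad J^\star(k)=\min_{|A|=k}J(A).$$

We call $A$ a *best subset* if it is the unique minimizer of $J$ among sets of its size. When $X$ has full column rank, ties occur only for a Lebesgue-null set of responses. The *partial covariance* of $j\in A$ is

$$c_j(A)=\langle x_j,(I-P_{A\setminus\{j\}})y\rangle .$$

For $\lambda>0$, the Lasso is

$$\hat\beta(\lambda)\in\operatorname*{Arg\,min}_b\Big\{\tfrac12\|y-Xb\|^2+\lambda\|b\|_1\Big\},$$

and $\hat S_\lambda$ denotes its support. Solutions are characterized by

$$|\langle x_k,y-X\hat\beta\rangle|\le\lambda\ \text{ for all }k,\qquad \langle x_k,y-X\hat\beta\rangle=\lambda\operatorname{sign}(\hat\beta_k)\ \text{ for }k\in\hat S_\lambda. \tag{1}$$

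**Condition (D).** The matrix $X$ has full column rank, and $\Theta=(X'X)^{-1}$ satisfies, for all $j$,

$$\sum_{k\ne j}|\Theta_{jk}|\le\Theta_{jj},\qquad \sum_{k\ne j}|\Theta_{jk}|\,\|x_k\|^2\le\Theta_{jj}\|x_j\|^2 .$$

For columns of equal norm, (D) is just diagonal dominance of $\Theta$. It allows correlations arbitrarily close to one, as the following examples show.

- **Change-points.** For the lower triangular matrix of ones, $\Theta$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and neighbouring entries $-1$. Since $\|x_j\|^2=n-j+1$, (D) holds.
- **Markov correlations.** If $\langle x_j,x_k\rangle=e^{-|t_j-t_k|}$ with $t_1<\dots<t_p$, then $\Theta$ is tridiagonal, with nonpositive off-diagonal entries and positive row sums.
- **Hierarchical correlations.** Suppose that $G=X'X$ has unit diagonal, off-diagonal entries in $[0,1)$, and $G_{jk}\ge\min(G_{ji},G_{ik})$ for all $i,j,k$. Then $G^{-1}$ exists and is diagonally dominant [13]. This includes equicorrelated designs.
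- **Deconvolution on graphs.** Let $\Delta$ be the Laplacian of a finite vertex-transitive graph, such as a torus of any dimension. Take $X=(mI+\Delta)^{-s/2}$ with $m>0$ and $0<s\le1$. The columns have equal norms. The row sums of $\Theta=(mI+\Delta)^s$ are $m^s$, and the binomial series shows that its off-diagonal entries are nonpositive.

We use (D) through the following lemma.

**Lemma 1.** *Assume (D). Then every submatrix $X_U$ satisfies (D), and the following hold.*

*(a) If $j\notin T$ and $P_Tx_j=\sum_{k\in T}a_kx_k$, then $\sum_k|a_k|\le1$.*

*(b) If moreover $B\subset T$ and $d_k=\|(I-P_B)x_k\|$, then $\sum_k|a_k|d_k^2\le d_j^2$.*

*(c) For every $y$ and $j$, $|\hat\beta_j(\lambda)|$ is nonincreasing in $\lambda\ge0$.*

*Proof.* Deleting column $m$ replaces $\Theta$ by $\tilde\Theta_{jk}=\Theta_{jk}-\Theta_{jm}\Theta_{mk}/\Theta_{mm}$. For either choice of weights $v_k=1$ or $v_k=\|x_k\|^2$,

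$$\sum_{k\ne j,m}|\tilde\Theta_{jk}|v_k\le\Theta_{jj}v_j-|\Theta_{jm}|v_m+\frac{|\Theta_{jm}|}{\Theta_{mm}}\big(\Theta_{mm}v_m-|\Theta_{mj}|v_j\big)=\tilde\Theta_{jj}v_j .$$

So (D) passes to submatrices.

If $\tilde\Theta$ now denotes the inverse Gram matrix of $X_{T\cup\{j\}}$, then $a_k=-\tilde\Theta_{jk}/\tilde\Theta_{jj}$. This gives (a), and also $\sum|a_k|\|x_k\|^2\le\|x_j\|^2$. Since $P_Bx_j=\sum a_kP_Bx_k$, convexity and (a) give $\sum|a_k|\|P_Bx_k\|^2\ge\|P_Bx_j\|^2$. Subtracting proves (b).

The Lasso path is continuous and piecewise linear [9]. On a piece with support $T$ and signs $s$, its derivative is $-(X_T'X_T)^{-1}s$ by (1). Diagonal dominance gives $s_j[(X_T'X_T)^{-1}s]_j\ge0$, which proves (c). ∎

### 2.2 Main results

Our first result is deterministic and involves no true model. It restricts only the columns used by the two estimators, so $p>n$ is allowed.

**Theorem 1.** *Let $y\in\mathbb R^n$, $\lambda>0$, and let $A$ be a best subset of any size. Assume that $X_{A\cup\hat S_\lambda}$ satisfies (D). If $j\in A$ and $|c_j(A)|\ge4\lambda$, then $\hat\beta_j(\lambda)$ is nonzero and has the sign of $c_j(A)$.*

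*Proof.* We show that otherwise some Lasso variable could replace $j$ without loss.

Put $B=A\setminus\{j\}$, $c_k=\langle x_k,(I-P_B)y\rangle$ and $d_k=\|(I-P_B)x_k\|$. Changing $y$ into $-y$ if necessary, suppose that $c_j\ge4\lambda$ and $\hat\beta_j\le0$. Since $J(B\cup\{k\})=J(B)-c_k^2/d_k^2$, the optimality of $A$ gives

$$|c_k|<c_j\,d_k/d_j\qquad\text{for }k\in\hat S_\lambda\setminus A. \tag{2}$$

Let $s_k=\operatorname{sign}(\hat\beta_k)$. Project $x_j$ onto the closed convex cone generated by $\pm x_k$ for $k\in B$ and by $s_kx_k$ for $k\in\hat S_\lambda\setminus A$. This gives

$$x_j=\sum_{k\in B\cup T}a_kx_k+q,$$

where $T\subset\hat S_\lambda\setminus A$ and $s_ka_k>0$ on $T$. By optimality of the projection, $q$ is orthogonal to $x_k$ for $k\in B\cup T$, and $s_k\langle q,x_k\rangle\le0$ for $k\in\hat S_\lambda\setminus A$. In particular $x_j-q=P_{B\cup T}x_j$, so Lemma 1 applies to the $a_k$.

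Set $\alpha=\sum_{k\in T}|a_k|$. Then $\sum_{k\in B}|a_k|\le1-\alpha$. Moreover,

$$\langle q,X\hat\beta\rangle=\hat\beta_j\|q\|^2+\sum_{k\in\hat S_\lambda\setminus A}|\hat\beta_k|\,s_k\langle q,x_k\rangle\le0 .$$

Using (1), we obtain

$$\langle q,y\rangle\le\langle q,y-X\hat\beta\rangle\le\lambda-\lambda\alpha+\lambda(1-\alpha)=2\lambda(1-\alpha). \tag{3}$$

Taking the inner product of the decomposition of $x_j$ with $(I-P_B)y$ gives

$$c_j=\sum_{k\in T}a_kc_k+\langle q,y\rangle .$$

If $T$ is empty, then $c_j\le2\lambda$, a contradiction. Otherwise (2), the Cauchy–Schwarz inequality and Lemma 1(b) yield

$$\sum_{k\in T}a_kc_k<\frac{c_j}{d_j}\sum_{k\in T}|a_k|d_k\le\sqrt\alpha\,c_j .$$

Hence $c_j(1-\sqrt\alpha)<2\lambda(1-\alpha)\le4\lambda(1-\sqrt\alpha)$. This is impossible when $c_j\ge4\lambda$ and $\alpha\le1$. ∎

The next theorem shows that neither the condition nor the constant can be improved. Rescaling the columns does not change the best subsets, so we standardize them.

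**Theorem 2.** *Let $X$ have full column rank and unit-norm columns. The following are equivalent.*

*(a) $(X'X)^{-1}$ is diagonally dominant.*

*(b) For all $y$, $\lambda>0$ and best subsets $A$, every $j\in A$ with $|c_j(A)|\ge4\lambda$ belongs to $\hat S_\lambda$.*

*(c) There are $C<\infty$ and weights $\omega_k>0$ such that, for all $y$ and $\lambda>0$, the Lasso with penalty $\lambda\sum_k\omega_k|b_k|$ selects $j$ whenever $\{j\}$ is a best subset and $|\langle x_j,y\rangle|\ge C\lambda$.*

*No constant smaller than 4 makes (b) true for all designs satisfying (a), even when $p=3$.*

*Proof.* Theorem 1 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails in row $j$. The coefficients $a_k=-\Theta_{jk}/\Theta_{jj}$ of the regression of $x_j$ on the other columns then satisfy $\|a\|_1>1$. Choose $y_0=Xb$ with $b_j=0$ and $\langle x_k,y_0\rangle=\operatorname{sign}(a_k)$ for all $k\ne j$. Then $\langle x_j,y_0\rangle=\|a\|_1>1$.

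Given any weights, let $\zeta_k=\omega_k\operatorname{sign}(b_k)$ and $y=y_0+\lambda X\Theta\zeta$. Since $X'(y-Xb)=\lambda\zeta$, the weighted Lasso solution is $b$, which omits $j$. For small $\lambda$, however, $\{j\}$ is a best subset and $\langle x_j,y\rangle>1\ge C\lambda$. So (c) fails.

For the last assertion, take $s,t\in(0,1)$ and the Markov design with

$$\langle x_1,x_2\rangle=s,\qquad\langle x_2,x_3\rangle=t,\qquad\langle x_1,x_3\rangle=st.$$

Let $\lambda=1$ and choose $z$ with $X'z=(-1,1,1)'$. Put $y=-Hx_1+hx_3+z$, where $H>0$ and $0<h<s/(1-s)$. By (1), $\hat\beta=(-H,0,h)'$.

A direct computation gives $J(\{1\})-J(\{1,k\})=g_k(t)^2$, where

$$g_2(t)=ht\sqrt{1-s^2}+\sqrt{\frac{1+s}{1-s}},\qquad g_3(t)=h\sqrt{1-s^2t^2}+\sqrt{\frac{1+st}{1-st}} .$$

The difference $g_2-g_3$ vanishes at $t=1$, where its derivative is $(h-s/(1-s))/\sqrt{1-s^2}<0$. So $J(\{1,2\})<J(\{1,3\})$ for $t$ slightly below 1. These two values do not depend on $H$, while $J(\{2,3\})\to\infty$ with $H$. Thus $\{1,2\}$ is a best subset for large $H$.

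Finally, $c_2(\{1,2\})=ht(1-s^2)+1+s$ can be made arbitrarily close to $(1+s)^2$, and hence to 4. ∎

Screening is useful only if few variables survive it. From now on we assume that

$$y=X\beta+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\sigma^2I_n),\quad\sigma>0. \tag{4}$$

Define

$$\xi=\max_i\|x_i\|,\qquad V=\xi^2\max_i\Theta_{ii},\qquad \kappa=\sum_i\Big(\sum_k|\Theta_{ik}|\big(\|x_i\|^2-\|x_k\|^2\big)\Big)_+ .$$

For columns of equal norm, $\kappa=0$ and $V$ is the largest variance inflation factor. For the triangular design, $\kappa=1$ and $V=2n$. Let

$$N=\min_A\Big\{45(|A|+\kappa+1)\log p\,\log(eV)+\frac{13\sqrt{\log p}}{\sigma}\sum_i|\beta_i|\,\|(I-P_A)x_i\|\Big\}. \tag{5}$$

The second term vanishes when $A$ is the support of $\beta$. The following bound therefore holds uniformly over sparse signals, whatever their amplitudes, signs and positions.

**Theorem 3.** *Assume (D) and (4). For all $\beta\in\mathbb R^p$, $\lambda\ge5\sigma\xi\sqrt{\log p}$ and $t>0$,*

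$$\mathbb E|\hat S_\lambda|\le N,\qquad \mathbb P\big(|\hat S_\lambda|>N+t\big)\le\frac{2N}{t^2}+\frac2{p^2}.$$

*Proof.* Let $A$ attain (5). Put $d_i=\|(I-P_A)x_i\|$, $R=\sum_i|\beta_i|d_i$ and $\Lambda=5\sigma\sqrt{\log p}$.

*Step 1: an energy bound.* We claim that

$$\mathcal E:=\sum_{i<k}|\Theta_{ik}|(d_i-d_k)^2\le(2|A|+\kappa)\log(eV). \tag{6}$$

Let $h_i=P_Ax_i$, and consider the nonnegative numbers

$$E_i=\sum_{k\ne i}|\Theta_{ik}|\,\|h_i+\operatorname{sign}(\Theta_{ik})h_k\|^2+2\Big(\Theta_{ii}-\sum_{k\ne i}|\Theta_{ik}|\Big)\|h_i\|^2 .$$

Expanding the squares gives

$$E_i=\sum_k|\Theta_{ik}|\big(\|h_k\|^2-\|h_i\|^2\big)+2\Big\langle h_i,\sum_k\Theta_{ik}h_k\Big\rangle .$$

On summing over $i$, the first terms cancel, so $\sum_iE_i=2\operatorname{tr}(\Theta X'P_AX)=2|A|$.

The vector $\sum_k\Theta_{ik}x_k$ is orthogonal to every column except $x_i$. Thus $\sum_k\Theta_{ik}h_k=0$ for $i\notin A$, and for such $i$,

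$$\sum_k|\Theta_{ik}|(d_i^2-d_k^2)=E_i+\sum_k|\Theta_{ik}|\big(\|x_i\|^2-\|x_k\|^2\big). \tag{7}$$

Put $v_0=\xi^2/V$. We have $d_i=0$ on $A$, and $v_0\le1/\Theta_{ii}\le d_i^2\le\xi^2$ off $A$. Let $g(v)=\min(v/\sqrt{v_0},\sqrt v)$ and $F(v)=\int_0^vg'(w)^2\,dw$. Then $g(d_i^2)=d_i$ and $0\le F(d_i^2)\le1+\frac14\log V$. By the Cauchy–Schwarz inequality,

$$(d_i-d_k)^2\le(d_i^2-d_k^2)\big(F(d_i^2)-F(d_k^2)\big).$$

Since $F(0)=0$, it follows that

$$\mathcal E\le\sum_{i\notin A}F(d_i^2)\sum_k|\Theta_{ik}|(d_i^2-d_k^2).$$

Now (7) proves (6).

*Step 2: a dual vector.* Let $\beta^0$ be the Lasso solution for the noiseless response $X\beta$. Lemma 1(c) gives $|\beta_i^0|\le|\beta_i|$. Put

$$u=\lambda^{-1}X'X(\beta-\beta^0),\qquad \psi_i=\Lambda d_iu_i .$$

By (1), $|u_i|\le1$ and $u_i\beta_i^0=|\beta_i^0|$. Symmetry of $\Theta$ gives the identity

$$\Lambda^{-2}\psi'\Theta\psi=\sum_id_i^2u_i(\Theta u)_i-\sum_{i<k}\Theta_{ik}u_iu_k(d_i-d_k)^2 .$$

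Here $u_i(\Theta u)_i=u_i(\beta_i-\beta^0_i)/\lambda\le|\beta_i|/\lambda$, and $\Lambda d_i\le\lambda$. Therefore

$$\psi'\Theta\psi\le\Lambda R+\Lambda^2\mathcal E. \tag{8}$$

Write $\varepsilon^\perp=(I-P_A)\varepsilon$. Let $\mathcal G$ be the event that $2|\langle x_i,\varepsilon^\perp\rangle|\le\Lambda d_i$ for all $i$ and $\|P_A\varepsilon\|^2\le10\sigma^2|A|\log p$. We use the Gaussian bound $\mathbb P(|Z|>z)\le e^{-z^2/2}$ and the Chernoff bound

$$\mathbb P(\chi^2_k>10k\log p)\le2^{k/2}p^{-5k/2}\le p^{-2k}. \tag{9}$$

They give $\mathbb P(\mathcal G^c)\le2p^{-2}$. On $\mathcal G$, the vector $\tilde u=\lambda u-\psi+2X'\varepsilon^\perp$ satisfies

$$|\tilde u_i|\le(\lambda-\Lambda d_i)|u_i|+\Lambda d_i\le\lambda,\qquad|\tilde u_i-\lambda u_i|\le2\Lambda d_i .$$

*Step 3: the covariance between noise and fit.* Let $\delta=X(\hat\beta-\beta^0)$ and

$$\hat u=X'(y-X\hat\beta)=\lambda u+X'\varepsilon-X'\delta.$$

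On $\mathcal G$, (1) gives $(\hat u-\tilde u)'\hat\beta\ge0$ and $(\tilde u-\hat u)'\beta^0\ge(\tilde u-\lambda u)'\beta^0\ge-2\Lambda R$. Adding, we get $(\hat u-\tilde u)'(\hat\beta-\beta^0)\ge-2\Lambda R$. Substituting the expressions of $\hat u$ and $\tilde u$ yields

$$\langle\varepsilon,\delta\rangle\le\langle2P_A\varepsilon+X\Theta\psi,\delta\rangle-\|\delta\|^2+2\Lambda R\le2\|P_A\varepsilon\|^2+\tfrac12\psi'\Theta\psi+2\Lambda R .$$

By (6) and (8), on $\mathcal G$,

$$\frac{\langle\varepsilon,\delta\rangle}{\sigma^2}\le20|A|\log p+\frac{25}2(2|A|+\kappa)\log p\,\log(eV)+\frac{25R\sqrt{\log p}}{2\sigma}\le N-2. \tag{10}$$

For every $\varepsilon$, (1) also gives $(\hat u-\lambda u)'(\hat\beta-\beta^0)\ge0$, that is, $\|\delta\|^2\le\langle\varepsilon,\delta\rangle$. Hence $\langle\varepsilon,\delta\rangle\le\|P_{\{1,\dots,p\}}\varepsilon\|^2$, and

$$\mathbb E\big[\langle\varepsilon,\delta\rangle\mathbf 1_{\mathcal G^c}\big]\le\sigma^2\sqrt{p^2+2p}\,\sqrt{2p^{-2}}\le2\sigma^2 .$$

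Thus $\mathbb E\langle\varepsilon,\delta\rangle\le\sigma^2N$.

*Step 4: counting variables.* The map $\varepsilon\mapsto\delta$ is Lipschitz, with Jacobian $P_{\hat S_\lambda}$ almost everywhere [22]. For a Lipschitz map, Stein's first- and second-order identities [2] state that $\langle\varepsilon,\delta\rangle-\sigma^2\operatorname{div}\delta$ has mean zero and variance $\sigma^2\mathbb E\|\delta\|^2+\sigma^4\mathbb E\operatorname{tr}[(\nabla\delta)^2]$.

Here $\operatorname{div}\delta=\operatorname{tr}[(\nabla\delta)^2]=|\hat S_\lambda|$. So $\mathbb E|\hat S_\lambda|\le N$, and the variance is at most $2\sigma^4N$. Chebyshev's inequality and (10) give the tail bound. ∎

The product of the two logarithms is unavoidable.

**Proposition 1.** *There are absolute constants $c>0$ and $L_0$ with the following property. For all integers $K\ge1$, $L\ge L_0$ and $M\ge KL$, there are a unit-norm design satisfying (D), with $p=K(LM+1)$ and $4^L/2\le V\le4^L$, and a $K$-sparse $\beta$, such that at $\lambda=5\sigma\sqrt{\log p}$,*

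$$\mathbb E|\hat S_\lambda|\ge cK\log p\,\log(eV).$$

*Proof.* We use $K$ mutually orthogonal copies of one block. The Lasso separates over the copies, so it suffices to study one.

Index the block by $0$ and the pairs $(\ell,i)$, with $1\le\ell\le L$ and $1\le i\le M$. Set $r_0=4^{-L}$ and $r_{(\ell,i)}=4^{-\ell}$. Take unit vectors with $\langle x_a,x_{a'}\rangle=1-\max(r_a,r_{a'})$ for $a\ne a'$. This design is hierarchical, so (D) holds. Its Gram matrix is $\operatorname{diag}(r)$ plus the positive semidefinite matrix with entries $\min(1-r_a,1-r_{a'})$, so $V\le4^L$. Also $V\ge\|x_0-x_{(L,1)}\|^{-2}=4^L/2$.

Let $e_a$ be the coordinate vectors, and take $\beta=(\lambda+H)e_0$ with $H$ large. The noiseless solution is $\beta^0=He_0$. The function

$$\Phi(y)=\max_b\Big\{\langle y,Xb\rangle-\tfrac12\|Xb\|^2-\lambda\|b\|_1\Big\}$$

is convex, with gradient $X\hat\beta$. Stein's identity therefore gives

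$$\sigma^2\mathbb E|\hat S_\lambda|=\mathbb E\langle\varepsilon,X\hat\beta\rangle\ge\mathbb E\Phi(y)-\Phi(X\beta).$$

Let $i_\ell$ maximize $\langle\varepsilon,x_{(\ell,i)}\rangle$ over $i$. For $\tau>0$, put $h=\tau\sum_\ell2^\ell(e_{(\ell,i_\ell)}-e_0)$. If $H\ge\tau2^{L+1}$, then $\|\beta^0+h\|_1=\|\beta^0\|_1$. Writing $\mu$ for the expected maximum of $M$ independent standard Gaussians, we have

$$\mathbb E\langle\varepsilon,Xh\rangle=\tau L\sigma\mu,\qquad\langle x_0,Xh\rangle\ge-\tau,\qquad\|Xh\|^2=\tau^2\Big(2L+\sum_{\ell\ne\ell'}2^{-|\ell-\ell'|}\Big)\le4\tau^2L .$$

Taking $b=\beta^0+h$ in $\Phi(y)$ gives

$$\sigma^2\mathbb E|\hat S_\lambda|\ge\tau(L\sigma\mu-\lambda)-2\tau^2L .$$

Now $\mu^2$ is at least a constant times $\log M$, and $p\le M^3$. So $\lambda\le L\sigma\mu/2$ if $L_0$ is large enough. The choice $\tau=\sigma\mu/8$ gives at least $L\mu^2/32$ variables per block on average. Since $\log(eV)\le3L$, the result follows. ∎

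## 3 Practical approach

We keep the three stages of Cachalot [10]. Enumeration replaces dynamic programming, which relies on the ordering of the columns.

**Screening with the Lasso.** Let $S$ consist of the first $K_{\max}$ variables to enter the path, or of all variables if $K_{\max}\ge p$. Ties are broken arbitrarily. Under (D), no variable leaves the path, by Lemma 1(c). Hence $\hat S_\lambda\subset S$ whenever $|\hat S_\lambda|\le K_{\max}$.

**Reduced search.** Fix a largest model size $K\le\min(K_{\max},p)$, with $K\ge1$. For each $k\le K$, let $A_k$ minimize $J$ over the subsets of $S$ of size $k$. At most $(eK_{\max}/K)^K$ subsets are examined.

**Selecting the model size.** For a threshold $\nu\in(0,1)$, the ratio rule stops at the first $k<K$ with $J(A_{k+1})\ge(1-\nu)J(A_k)$. It stops at $K$ if there is no such $k$.

---

**Reduced best subset algorithm**

**Input:** $X$, $y$, $K_{\max}$, $K$ and $\nu$.

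**Processing:**

1. Compute $S$ by the LAR algorithm [9].
2. Compute $A_0,\dots,A_K$ within $S$.
3. Choose $\hat K$ by the ratio rule.

**Output:** $A_{\hat K}$.

---

The *full search* is the same algorithm with $S=\{1,\dots,p\}$. The condition in Theorem 1 involves the unknown optimum. The next proposition replaces it by a condition on the decrease of the residual sum of squares.

**Proposition 2.** *Assume (D), that $\hat S_\lambda\subset S$, and that $J$ has a unique minimizer of each size $k\le K$. Let $b\in\mathbb R^p$ and $\Gamma>0$ satisfy*

$$\Gamma\ge8\lambda\|b\|_1,\qquad\Gamma\ge4\max_{|U|\le K}\|P_U(y-Xb)\|^2. \tag{11}$$

*(a) If $1\le k\le K$ and $J^\star(k-1)-J^\star(k)\ge\Gamma$, then $A_k$ is the best subset of size $k$.*

*(b) If $\nu J(A_{\hat K})\ge\Gamma$, then the output equals that of the full search.*

*Proof.* (a) Let $A$ be the best subset of size $k$, and let $j\in A$. Put $q=(I-P_{A\setminus\{j\}})x_j$ and $t=|c_j(A)|/\|q\|$. Then $t^2=J(A\setminus\{j\})-J(A)\ge\Gamma$.

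For any $i$, the ratio $\langle q,x_i\rangle/\|q\|^2$ is the coefficient of $x_j$ in $P_Ax_i$. It lies in $[-1,1]$, trivially if $i\in A$ and by Lemma 1(a) otherwise. Thus

$$t=\frac{|\langle q,y\rangle|}{\|q\|}\le\|q\|\,\|b\|_1+\|P_A(y-Xb)\|\le\|q\|\,\|b\|_1+\frac t2 .$$

It follows that $b\ne0$ and $|c_j(A)|=t\|q\|\ge t^2/(2\|b\|_1)\ge4\lambda$. Theorem 1 gives $j\in S$.

(b) Suppose that both searches have reached size $k-1<K$ with the same set, as they do for $k=1$. If the full search stops there, so does the reduced one, because $J(A_k)\ge J^\star(k)$. Otherwise

$$J^\star(k-1)-J^\star(k)>\nu J(A_{k-1})\ge\nu J(A_{\hat K})\ge\Gamma .$$

By (a), both searches move to the same set of size $k$. We conclude by induction. ∎

Part (b) gives a certificate that can be computed from the data. By diagonal dominance, $(X_U'X_U)^{-1}=\sum_mv_mv_m'$ for vectors $v_m$ with at most two nonzero entries. Taking traces gives $\sum_m\|X_Uv_m\|^2=|U|$. Hence, for any $z$,

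$$\|P_Uz\|^2=\sum_m\langle X_Uv_m,z\rangle^2\le|U|\max_{|T|\le2}\|P_Tz\|^2 .$$

A scan over pairs of columns thus supplies a valid $\Gamma$ for any fitted $b$.

We can now state the guarantee for the whole algorithm.

**Theorem 4.** *Assume (D) and (4), and let $K_{\max}\ge2N$. Put*

$$\Gamma=\max\Big(80\sigma^2K\log p,\ 40\sigma\xi\|\beta\|_1\sqrt{\log p}\Big).$$

*With probability at least $1-8N/K_{\max}^2-5p^{-2}$, the following hold.*

*(a) For every $1\le k\le K$ with $J^\star(k-1)-J^\star(k)\ge\Gamma$, the set $A_k$ is the best subset of size $k$.*

*(b) If $\beta$ is $K$-sparse and $\|(I-P_B)X\beta\|^2\ge2\Gamma$ for all $B$ of size $K-1$, then $A_K$ is the best subset of size $K$.*

*(c) If $\nu n\sigma^2\ge4\Gamma$, then the output equals that of the full search.*

*Proof.* Almost surely $J$ has no ties. Take $\lambda=5\sigma\xi\sqrt{\log p}$. By Theorem 3, $\hat S_\lambda\subset S$ except with probability $8N/K_{\max}^2+2p^{-2}$.

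Let $Q_U$ be the projection onto the span of $X_U$ and $X\beta$. By (9),

$$\|Q_U\varepsilon\|^2\le10\sigma^2(|U|+1)\log p\quad\text{for all }U, \tag{12}$$

except with probability $\sum_k\binom pkp^{-2(k+1)}\le2p^{-2}$. On this event, (11) holds with $b=\beta$. This proves (a).

For (b), note that $J^\star(K)\le\|\varepsilon\|^2$. Let $|B|=K-1$, $g=\|(I-P_B)X\beta\|^2$ and $\eta^2=10\sigma^2K\log p$, so that $\eta^2\le g/16$. By (12),

$$J(B)=\|(I-Q_B)\varepsilon\|^2+\|(Q_B-P_B)y\|^2\ge\|\varepsilon\|^2-\eta^2+(\sqrt g-\eta)^2\ge\|\varepsilon\|^2+\frac g2 .$$

So $J^\star(K-1)-J^\star(K)\ge\Gamma$, and (a) applies.

The assumption in (c) implies $n\ge320K\log p$. Thus $\|\varepsilon\|^2\ge n\sigma^2/2$, except with probability $e^{-n/16}\le p^{-2}$. For $|U|\le K$, (12) then gives $J(U)\ge\|\varepsilon\|^2-\|Q_U\varepsilon\|^2\ge n\sigma^2/4$. Proposition 2(b) applies. ∎

The failure probability is $O(1/\log p)$ at $K_{\max}=\lceil2N\rceil$, and the bound improves as $K_{\max}$ grows. When $\xi=\sqrt n$, the second term of $\Gamma/n$ has order $\sigma\|\beta\|_1\sqrt{\log p/n}$. This is the slow rate in Proposition 2 of [10]. Part (c) needs neither sparsity nor a lower bound on the coefficients.

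For the triangular design and at most $K$ jumps, (5) shows that $K_{\max}$ of order $K\log^2n$ suffices. For an arbitrary $\beta$, taking $A$ to be a regular grid gives the order $(n\|\beta\|_1^2/\sigma^2)^{1/3}\log n+\log^2n$.

A small example shows what can happen without (D). In $\mathbb R^4$, let $x_1,x_2,x_3$ be the first three coordinate vectors, $x_4=(-1,1,1,1)'/2$ and $y=(1,1,1,0)'$. By (1), $\hat\beta(\lambda)=(1-\lambda)_+(1,1,1,0)'$. Variable 4 never enters the path, although it belongs to the best pair (Table 1).

Table 1: Residual sums of squares in a design violating (D)

| $A$ | {1,2} | {1,3} | {2,3} | {1,4} | {2,4} | {3,4} |
|---|---|---|---|---|---|---|
| $J(A)$ | 1 | 1 | 1 | 2/3 | 2 | 2 |

## 4 Discussion

For change-points, Harchaoui and Lévy-Leduc [11] and Lin et al. [12] give conditions under which each true jump has a Lasso jump nearby. Rojas and Wahlberg [15] show that the irrepresentable condition [21] holds only with equality between two jumps of the same sign, which creates false detections. These works compare the Lasso with the true signal. Theorem 1 compares it with the least-squares optimum for an arbitrary response, and Lemma 1(a) allows the equality case.

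Diagonal dominance is known to govern the Lasso path. Duan et al. [8] identify its strict form with the positive cone condition of Efron et al. [9]. It also underlies the boundary lemma of [18] and the exactness of the strong rules of [17]. The heredity of diagonal dominance and parts (a) and (c) of Lemma 1 belong to this literature. The strong rules discard variables absent from a Lasso solution, whereas our target is the nonconvex problem.

Lemma 1(a) is the non-strict form of Tropp's exact recovery condition [19]. Soussen et al. [16] show that this condition also makes forward least-squares selection stay within the support of a noiseless response. Theirs is the closest precedent we know for the exchange argument in Theorem 1. The cone projection and the bound (3) are what allow an arbitrary response and a positive $\lambda$. The vector $y_0$ in Theorem 2 is adapted from Tropp's necessity argument.

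The comparison with the noiseless Lasso in Theorem 3 also appears in [10], following Meinshausen and Yu. The splitting of the noise according to the distances $d_i$ comes from the prediction bounds of Dalalyan, Hebiri and Lederer [7]. The identity preceding (8) is the usual ground-state transform, and the trace computation after Proposition 2 is a form of Foster's theorem on electrical networks.

## 5 Comparison with other methods

The comparisons in this section are theoretical. We report no numerical experiments.

### 5.1 Exhaustive search

Suppose that the columns have equal norms, that (D) holds and that $\beta$ is $K$-sparse. Under the signal condition of Theorem 4(b), the exact optimum is found with high probability after examining at most

$$\big(C\log p\,\log(eV)\big)^K$$

subsets, for an absolute constant $C$. If $V$ is bounded by a fixed power of $p$, this is at most $(C'K)^{2K}p$, because $(\log p)^m\le m!\,p$. The exponent of $p$ no longer depends on $K$.

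Condition (D) alone does not make the problem easy.

**Proposition 3.** *Given $X'X$ and $X'y$, minimizing $J$ over sets of size $K$ is NP-hard for unit-norm designs satisfying (D). Under the exponential time hypothesis, it cannot be done in time $f(K)p^{o(K)}$ for any computable $f$.*

*Proof.* Let $W$ be the adjacency matrix of a graph on $p$ vertices, and let $\tau=1/(2p^3)$. Take $X'X=I+\tau W$ and $X'y=\mathbf 1$. By the Neumann series, the absolute row sums of $\Theta-I$ are at most $1/7$. So (D) holds.

If $A$ has $K$ vertices and spans $m$ edges, then

$$\|P_Ay\|^2=K-2\tau m+\tau^2\,\mathbf 1'W_{AA}(I+\tau W_{AA})^{-1}W_{AA}\mathbf 1 .$$

The last term is at most $2\tau^2K^3\le\tau$. Thus $\|P_Ay\|^2=K$ if $m=0$, and $\|P_Ay\|^2\le K-\tau$ otherwise. Minimizing $J$ therefore decides whether the graph has an independent set of size $K$. That problem has both hardness properties [6]. ∎

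### 5.2 Other screening guarantees

Screen-and-clean procedures [20] retain the true support under eigenvalue and minimal-coefficient assumptions. The classical bound on the size of the Lasso support [4] is proportional to $K$ times the largest eigenvalue of the Gram matrix, divided by a restricted eigenvalue. For a fixed positive equicorrelation it is already of order at least $p$, while Theorem 3 gives $O(K\log p)$.

Mixed-integer solvers [3] certify optimality on any design, but may need exponential time. The safe rules of Atamtürk and Gómez [1] also apply to any design. They concern a ridge-penalized objective, and the number of variables they retain depends on a relaxation gap. Our guarantees are confined to (D), but they concern plain least squares and bound the list in advance.

## 6 Conclusion and prospects

Among standardized designs of full column rank, diagonal dominance of the inverse Gram matrix determines whether the Lasso always selects the sufficiently strong variables of a best subset. When it holds, the optimal universal threshold is $4\lambda$. For sparse signals in Gaussian noise, the worst-case expected number of candidates has order $K\log p\,\log(eV)$.

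Three questions remain open here. Theorem 2 concerns the support at a given $\lambda$, and we have not characterized the designs for which the union of all earlier supports suffices. Theorems 3 and 4 require full column rank, although Theorem 1 does not. Finally, the threshold in Theorem 4 involves the global norm $\|\beta\|_1$, and a local version would cover weak features next to very strong ones.
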